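\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\LARGE\bfseries Limiting Locality Gaps for\\[4pt] Matchable Hypergraph Semi-Matchings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
If every unit task needs one server and all tasks can be served separately,
local search that moves $r$ tasks at a time comes within a factor $1+O(1/r)$
of the least total completion time. We show that this guarantee fails as soon
as tasks need two servers, even when a small constant fraction of all tasks
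may move together. Each of $n$ tasks places one unit of work on each of $k$
servers, where $k\geq2$ is fixed, and some feasible assignment shares no
server. As $r$ grows, the worst ratio between a local and a global optimum
tends to exactly $3/2-1/(2k)$, and moves of size $o(\log n)$ do no better.
For moves of size at least $n^\gamma$, with $\gamma>2/3$, but still $o(n)$,
the ratio tends to $40/33$ when $k=2$ and to $1+(k-1)(2k-1)/(k(4k-1))$ when
$k\geq5$. For $k=3,4$ we give explicit upper and lower bounds in this second
range. All lower bounds use at most two choices per task and loads of at most
three.
\end{abstract}

\section{Introduction}

Consider tasks that consist of $k$ pieces of unit length. The pieces of a task
run on $k$ different servers, and each task comes with a list of the server
sets it may use. A server with $a$ pieces completes them at times
$1,\ldots,a$. The aim is to minimize the total completion time of all pieces.
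We assume that the lists allow every piece to have a server of its own, and we
ask how close local search comes to such an assignment.

For $k=1$, Gałązka and Wdowicka~\cite{gw} answered this question exactly. When
no change of at most $r$ tasks helps, the worst ratio to the optimum is
$1+1/(r+2)+O(2^{-r}/r)$. Any accuracy can therefore be reached with moves of
bounded size. We prove that this conclusion extends to no larger value of $k$,
and we compute the loss that remains.

Here is the simplest obstruction, for $k=2$. Let every task use one server
alone and share its second server with one other task. Give half of the tasks
an alternative made of two singly used servers. Give the other half an
alternative made of a shared server and an idle one. No server is offered
twice, so moving everybody lowers the cost per task from $5/2$ to $2$. A single
move raises the cost by one. A group of moves recovers at most one unit for
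each server that one mover enters and another leaves. If the connections form
no short cycles, a small group has fewer such servers than movers, and the
ratio $5/4$ survives. We show that $5/4$ is the exact limit for bounded moves,
and that much larger moves lower it only to $40/33$.

An assignment of this kind is a \emph{hypergraph semi-matching}~\cite{blu}.
Following~\cite{gw}, we refer to tasks as \emph{clients}, and to the worst ratio
between a local and a global optimum as the \emph{locality gap}.

\subsection{Our results and proof method}

Theorem~\ref{thm:small} determines the limiting gap for small moves, for every
$k\geq2$. Theorem~\ref{thm:large} gives lower bounds against moves of linear
size and upper bounds for moves of size $n^\gamma$, $\gamma>2/3$. These bounds
agree for $k=2$ and for all $k\geq5$.

The upper bounds compare a local optimum with an optimal assignment. Two movers
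can help each other, when one leaves a server that the other enters. They can
also hinder each other, when both leave the same server. The comparison graph
thus has edges of both signs. We first use cost-preserving moves to reach an
assignment in which almost every client has positive slack. This settles small
moves. For large moves, a merging and sampling argument shows that clients of
slack at most one cannot gain a linear amount, however many of them move. An
inequality at each server then gives the bound.

The constructions for large moves exploit the two signs. They hide a shared
server by cancelling its negative edge with a positive edge between the same
two clients. What remains is a family of tree-like blocks, separated by clients
that are expensive to move.

\subsection{Related work}

Semi-matchings in graphs were studied by Harvey et al.~\cite{harvey}, and their
short improving paths by Czygrinow et al.~\cite{czygrinow}. The closest work is
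\cite{gw}, from which we take the objective, the matchability assumption and the
neighborhood. Benoit et al.~\cite{blu} consider the hypergraph model with the
makespan objective.

Our instances are congestion games with latency $(a+1)/2$ and strategies of size
$k$. The bound $3/2$ for single moves in Lemma~\ref{lem:slack} is the usual
smoothness argument~\cite{roughgarden}. For this latency, with no restriction on
strategy size and no matchability assumption, Paccagnan and Gairing~\cite{pg}
show that $3/2$ is the threshold of polynomial-time approximability unless
$\mathrm P=\mathrm{NP}$.

The two ranges of move size have a counterpart in $k$-set packing. There, bounded
moves give $k/2+\eps$~\cite{hs} and logarithmic moves give
$(k+1)/3+\eps$~\cite{cgm,cygan}. Sviridenko and Ward~\cite{sw} prove a lower bound
of $k/3$ for moves of linear size, and F\"urer and Yu~\cite{fy} prove $(k+1)/3$
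for moves of size $O(n^{1/5})$. We borrow two ideas from this literature:
preparing a solution by exchanges that preserve its value, and building hard
instances from locally sparse graphs. The analyses of logarithmic moves use a
lemma of Berman and F\"urer~\cite{bf} on small dense subgraphs. That lemma does not
allow negative edges, and Lemma~\ref{lem:light} takes its place here. Our sparse
graphs are random lifts~\cite{al}.

\section{Model and exact statement}

An instance has $n\geq1$ clients and finitely many servers. Each client has a
nonempty list of \emph{configurations}, which are sets of exactly $k$ servers. An
assignment $M$ selects a configuration $S_u$ for every client $u$. The load $a_v$
is the number of selected configurations containing $v$. The cost is
\[
 C(M)=\sum_v\frac{a_v(a_v+1)}2=nk+E,\qquad E=\sum_v\binom{a_v}2 .
\]
The instance is \emph{matchable} if some assignment has pairwise disjoint
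configurations. We consider only matchable instances, so the optimum is $nk$ and
the ratio of $M$ is $1+E/(nk)$.

An assignment is \emph{$r$-optimal} if no assignment differing from it in at most
$r$ clients is cheaper. Let $\Gamma_k(r,n)$ be the largest ratio of an $r$-optimal
assignment in a matchable instance with $n$ clients, and let
$\Gamma_k(r)=\sup_n\Gamma_k(r,n)$. In asymptotic statements $k$ is fixed.

\begin{theorem}[Small moves]\label{thm:small}
For every $k\geq2$,
\[
 \boxed{\lim_{r\to\infty}\Gamma_k(r)=\alpha_k:=\frac32-\frac1{2k}.}
\]
More precisely, $\Gamma_k(r)\geq\alpha_k$ for every $r$, and
$\Gamma_k(r)\leq\alpha_k+t^{-1/2}$ if $r\geq(2k+1)^t$ for an integer $t\geq1$.
There is also $c=c(k)>0$ such that $\Gamma_k(r,n)\geq\alpha_k-O(1/n)$ whenever
$r\leq c\log n$.
\end{theorem}

\begin{theorem}[Large moves]\label{thm:large}
Let $k\geq2$, and put
\[
 \boxed{\omega_2=\frac{40}{33},\qquad
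 \omega_k=1+\frac{(k-1)(2k-1)}{k(4k-1)}\quad(k\geq3).}
\]
Put $\omega_3^-=14/11$, $\omega_4^-=13/10$, and $\omega_k^-=\omega_k$ for all other $k$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\eps>0$ there is $\delta>0$ such that
$\Gamma_k(\lfloor\delta n\rfloor,n)\geq\omega_k^--\eps$ for all large $n$.
\item For every fixed $\gamma>2/3$, we have $\Gamma_k(r,n)\leq\omega_k+o(1)$ as
$n\to\infty$ whenever $r\geq n^\gamma$.
\end{enumerate}
\end{theorem}

All lower-bound instances have at most two configurations per client. Their loads
are at most two, except in Theorem~\ref{thm:large} for $k\geq5$, where they are at
most three. The upper bounds come first, in Sections~\ref{sec:compare}
and~\ref{sec:certificate}. The constructions follow in Section~\ref{sec:construct}.

\section{Signed comparison graphs}\label{sec:compare}

Fix an assignment $(T_u)$ with pairwise disjoint configurations. For a set $X$ of
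clients, let $M_X$ be obtained from $M$ by moving every $u\in X$ to $T_u$. Put
\[
 f(X)=C(M_X)-C(M),\qquad \Delta_u=f(\{u\}).
\]
Call $M$ \emph{$r$-stable} if $f(X)\geq0$ whenever $|X|\leq r$. Every $r$-optimal
assignment is $r$-stable. Expanding $C(M)=(nk+\sum_va_v^2)/2$ gives
\begin{equation}\label{eq:expand}
 f(X)=\sum_{u\in X}\Delta_u-\sum_{\{u,u'\}\subseteq X}J(u,u'),
\end{equation}
where, for distinct clients,
\[
 J(u,u')=|S_u\cap T_{u'}|+|T_u\cap S_{u'}|-|S_u\cap S_{u'}|.
\]
These integers are the edge weights of the comparison graph. For disjoint sets
write $J(X,Y)=\sum_{u\in X,\,u'\in Y}J(u,u')$, so that
\begin{equation}\label{eq:union}
 f(X\cup Y)=f(X)+f(Y)-J(X,Y).
\end{equation}
Define
\[
 \sigma_u=\sum_{v\in S_u}(a_v-1),\qquad \tau_u=\sum_{v\in T_u}a_v,\qquad
 \ell_u=\tau_u-\sigma_u .
\]
We call $\ell_u$ the \emph{slack} of $u$. A client is \emph{neutral} if $\ell_u=0$,
\emph{light} if $\ell_u\leq1$, and \emph{heavy} if $\ell_u\geq2$.

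\begin{lemma}\label{lem:slack}
We have $\Delta_u=\ell_u-|S_u\cap T_u|$ and
\begin{equation}\label{eq:slack}
 2E=\sum_u\sigma_u\leq nk-\sum_u\ell_u .
\end{equation}
If $M$ is $1$-stable, then $0\leq\Delta_u\leq\ell_u$ for all $u$, and $C(M)\leq3nk/2$.
\end{lemma}
\begin{proof}
Moving $u$ changes $E$ by
$\sum_{v\in T_u\setminus S_u}a_v-\sum_{v\in S_u\setminus T_u}(a_v-1)$, which gives
the first identity. Next, $\sum_u\sigma_u=\sum_va_v(a_v-1)=2E$, and
$\sum_u\tau_u\leq\sum_va_v=nk$ because the sets $T_u$ are disjoint. The last
assertions follow.
\end{proof}

\begin{lemma}[Removing neutral clients]\label{lem:neutral}
Let $t,\rho\geq1$ be integers, and let $M$ be $(2k+1)^t\rho$-stable. There is a
$\rho$-stable assignment of the same cost with at most $n\sqrt{(3k+1)/t}$ neutral
clients.
\end{lemma}
\begin{proof}
We describe one round, applied to a $(2k+1)r$-stable assignment with $r\geq1$ and
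with $z$ neutral clients. Say that two clients \emph{meet} if their sets
$S_u\cup T_u$ intersect. A server $v$ lies in at most $a_v+1$ of these sets, so at
most $C(M)\leq3nk/2$ pairs meet. By Tur\'an's theorem there is a set $Z$ of neutral
clients, no two of which meet, with
\[
 |Z|\geq\frac{z^2}{z+3nk}\geq\frac{z^2}{(3k+1)n}.
\]
By~\eqref{eq:expand}, $f(Z)=0$. The round replaces $M$ by $M_Z$.

The new assignment is $r$-stable. Indeed, let $|X|\leq r$. We may assume
$X\cap Z=\emptyset$, since the clients of $Z$ have already moved. Let $Z'$ consist
of the clients of $Z$ that meet a client of $X$. The sets $S_u\cup T_u$ with
$u\in Z$ are disjoint, so $|Z'|\leq2k|X|$. Hence
$f(X\cup Z)=f(X\cup Z')\geq0=f(Z)$.

Perform $t$ rounds. A client that has moved has slack $k$ from then on, so the $t$
sets $Z$ are disjoint. One of them has size at most $n/t$. The assignment at the
start of that round has the required properties.
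\end{proof}

Apply the lemma with $\rho=1$. In the resulting assignment, \eqref{eq:slack} gives
$2E\leq(k-1)n+n\sqrt{(3k+1)/t}$. Since $\sqrt{3k+1}\leq2k$, this proves the upper
bound in Theorem~\ref{thm:small}.

\section{A certificate for large moves}\label{sec:certificate}

\subsection{Light clients cannot gain much}

\begin{lemma}\label{lem:light}
Fix $0<\eta<1/6$, and let $M$ be $\rho$-stable with $\rho\geq n^{2/3+2\eta}$. Every
set $X$ of light clients, of any size, satisfies $f(X)\geq-O(n^{1-\eta})$. The
implied constant depends only on $k$ and $\eta$.
\end{lemma}
\begin{proof}
Put $d=n^\eta$, $s=\lceil n^{1/3}\rceil$ and $s'=2s+2ds^2$. We may assume that $n$
is large, so $s'\leq\rho$.

\emph{Bounding degrees.} Let $d_u=\sum_{u'\neq u}|J(u,u')|$. Then
$d_u\leq k+\tau_u+\sigma_u\leq k+2\tau_u$. By Cauchy--Schwarz and
Lemma~\ref{lem:slack}, $\sum_u\tau_u^2\leq k\sum_va_v^2\leq2k^2n$. Thus
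$\sum_ud_u^2=O(n)$, and the values $d_u$ exceeding $d$ sum to $O(n/d)$. Since all
$\Delta_u$ are nonnegative, deleting these clients from $X$ increases $f(X)$ by at
most $O(n^{1-\eta})$. Assume from now on that $d_u\leq d$ on $X$.

\emph{Merging.} Partition $X$ into singletons. While two parts $P,Q$, both of size
less than $s$, have $J(P,Q)\geq1$, merge them. By~\eqref{eq:union}, every part keeps
$f(P)\leq1$. At the end, call a part a \emph{core} if its size is at least $s$, and
\emph{small} otherwise. There are $m\leq n/s$ cores, each of size less than $2s$.
Distinct small parts satisfy $J(P,Q)\leq0$.

Start one cluster from each core. While some unused small part $Q$ has
$J(Q,K)\geq1$ for a cluster $K$, add $Q$ to $K$. Again $f(K)\leq1$ is preserved.
Each added part has positive total weight to the core of $K$, because its weight to
every other small part is nonpositive. A cluster therefore receives at most $2sd$
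parts and has size at most $s'$.

Let $K_1,\ldots,K_m$ be the final clusters, and put $W=\sum_{i<j}J(K_i,K_j)$.
Stability gives $f\geq0$ on every cluster and every unused part. An unused part has
nonpositive weight to every cluster and to every other unused part. Consequently
$f(X)\geq-W$.

\emph{Sampling.} Choose each cluster independently with probability
$\pi=n^{\eta-1/3}$, and let $R$ be the union of the chosen clusters. Then
$\mathbb Ef(R)\leq\pi m-\pi^2W$. Since $e^x\leq1+2x$ on $[0,1]$, we have
$\mathbb Ee^{|R|/s'}\leq e^{2\pi n/s'}$. Markov's inequality yields
\[
 \Pr(|R|>\rho)\leq e^{(2\pi n-\rho)/s'}=e^{-\Omega(n^\eta)}.
\]
We have $f(R)\geq0$ if $|R|\leq\rho$, and $f(R)\geq-E\geq-nk$ always. Hence
$W\leq m/\pi+o(1)=O(n^{1-\eta})$.
\end{proof}

\subsection{An inequality at each server}

Let $M$ be $r$-optimal with $r\geq n^\gamma$. Choose $0<\eta<1/6$ with
$2/3+2\eta<\gamma$. Apply Lemma~\ref{lem:neutral} with
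$\rho=\lceil n^{2/3+2\eta}\rceil$ and $t=\lfloor\log_{2k+1}(r/\rho)\rfloor$, which
tends to infinity. Without changing the cost, we may thus assume that $M$ has
$o(n)$ neutral clients and that Lemma~\ref{lem:light} applies to it.

Let $L$ and $H$ be the sets of light and heavy clients. Put $h=|H|$ and
$\sigma(H)=\sum_{u\in H}\sigma_u$. Inequality~\eqref{eq:slack} gives
\begin{equation}\label{eq:first}
 2E\leq(k-1)n-h+o(n).
\end{equation}
For a server $v$, let $x_v$ and $y_v$ count the light and heavy clients with
$v\in S_u$. Let $p_v$ and $q_v$ count the light and heavy clients with $v\in T_u$.
Thus $a_v=x_v+y_v$, $p_v+q_v\leq1$, and $\sum_vy_v=\sum_vq_v=kh$. We omit the
subscript $v$ where no confusion can arise. The loads of $M_L$ are $y+p$, so
\begin{equation}\label{eq:identities}
 f(L)=\sum_v\Bigl(yp-\tbinom x2-xy\Bigr),\qquad
 2E=\sigma(H)+\sum_v\Bigl(2\tbinom x2+xy\Bigr).
\end{equation}

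\begin{lemma}\label{lem:server}
The numbers $w_v=\binom x2-q(x-1)+2xy+2y(1-p)$ are nonnegative, and
\begin{align}
 2E+3f(L)+\sum_vw_v&\leq(4k-2)h,\label{eq:second}\\
 2E+2f(L)&\leq2kh+\sigma(H).\label{eq:third}
\end{align}
\end{lemma}
\begin{proof}
For $q=1$ we have $\binom x2-(x-1)=(x-1)(x-2)/2\geq0$, so $w_v\geq0$ in all cases.
Heavy clients have slack at least two, which gives
$\sigma(H)\leq\sum_vq(x+y)-2h$. By~\eqref{eq:identities}, the left side
of~\eqref{eq:second} is therefore at most
\[
 \sum_v\bigl(q+y(2+p+q)\bigr)-2h\leq\sum_v(q+3y)-2h=(4k-2)h.
\]
The left side of~\eqref{eq:third} equals $\sigma(H)+\sum_v(2yp-xy)$, and the last
sum is at most $2kh$.
\end{proof}

Since $f(L)\geq-o(n)$, inequality~\eqref{eq:second} gives $2E\leq(4k-2)h+o(n)$.
Adding $4k-2$ times~\eqref{eq:first} gives
$(4k-1)E\leq(2k-1)(k-1)n+o(n)$. This proves Theorem~\ref{thm:large}(ii) for $k\geq3$.

\subsection{A correction for two servers}

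For $k=2$, heavy clients cannot share many servers unless the terms dropped
from~\eqref{eq:second} are large.

\begin{lemma}\label{lem:two}
If $k=2$, then $\sigma(H)\leq4\sum_vw_v+14f(L)+o(n)$.
\end{lemma}
\begin{proof}
\emph{Charging servers.} Let $u\in H$, so $\sigma_u\leq\tau_u-2$. If $T_u$ contains
a server of load at least three, then $\sigma_u$ is at most the total load of such
servers in $T_u$. Otherwise $\sigma_u\leq2$, and both servers of $S_u$ have load at
most three. Writing $[\cdot]$ for an indicator, we obtain
\[
 \sigma(H)\leq\sum_vb_v,\qquad b_v=qa\,[a\geq3]+y(a-1)\,[a\leq3].
\]
Call $v$ \emph{pure} if $p=1$, $x=0$ and $y\in\{2,3\}$. For $x\geq1$ define
\[
 s_v=\begin{cases}6y+2(x-1),&q=0,\\ 6y+\max\{0,\,7x/9-2\},&q=1,\end{cases}
\]
and put $s_v=0$ for $x=0$. Every server that is not pure satisfies
$4w_v-b_v\geq xs_v$, as the following cases show.
\begin{itemize}
\item Let $x=0$. If $p=1$, then $b_v=0$. If $p=0$, then $w_v\geq2y$ and $b_v\leq3y$.
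\item Let $x\geq1$ and $q=0$. Then $4w_v-b_v\geq2x(x-1)+8xy-2y\geq xs_v$.
\item Let $x\geq1$ and $q=1$. Since $x[a\geq3]\leq x[x\geq3]+xy$, we get
\[
 4w_v-b_v\geq6xy+2(x-1)(x-2)-x[x\geq3].
\]
The right side equals $xs_v$ for $x\leq2$. For $x\geq3$ it exceeds $xs_v$ by
$(x-3)(11x-12)/9\geq0$.
\end{itemize}
For $u\in L$, put $s(u)=\sum_{v\in S_u}s_v\geq0$, and let $D_u$ be the sum of
$y(y-1)$ over the pure servers of $T_u$. We have shown that
\begin{equation}\label{eq:charge}
 \sigma(H)\leq4\sum_vw_v+\sum_{u\in L}\bigl(D_u-s(u)\bigr).
\end{equation}

\emph{Moving clients back.} For $u\in L$, let $j_u$ be the total load of the pure
servers of $T_u$. Let $m_u,Y_u,P_u$ be the sums of $x-1$, $y$ and $p$ over $S_u$.
Returning $u$ to $S_u$ in the assignment $M_L$ saves
\[
 g_u=\sum_{v\in T_u\setminus S_u}y_v-\sum_{v\in S_u\setminus T_u}(y_v+p_v)
 \geq j_u-Y_u-P_u,
\]
because no pure server lies in $S_u$. For $Z\subseteq L$, equation~\eqref{eq:expand}
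gives
\[
 f(L)-f(L\setminus Z)=\sum_{u\in Z}g_u+\sum_{\{u,u'\}\subseteq Z}J(u,u')
 \geq\sum_{u\in Z}g_u-\sum_{\{u,u'\}\subseteq Z}|S_u\cap S_{u'}|.
\]
Put $G_u=14g_u/3-7m_u/9$. Include each $u\in L$ with $G_u>0$ in $Z$ independently
with probability $1/3$. The expectation of the right side is at least the sum of
$g_u/3-m_u/18$ over these clients. Lemma~\ref{lem:light} gives
$f(L\setminus Z)\geq-o(n)$ uniformly in $Z$, so
\begin{equation}\label{eq:back}
 \sum_{u\in L}\max\{0,G_u\}\leq14f(L)+o(n).
\end{equation}

\emph{Checking each client.} By~\eqref{eq:charge} and~\eqref{eq:back}, it suffices
to prove $D_u\leq s(u)+\max\{0,G_u\}$ for $u\in L$. This is clear if $j_u=0$.
Otherwise
\[
 (j_u,D_u)\in\{(2,2),(3,6),(4,4),(5,8),(6,12)\}.
\]
Both servers of $S_u$ satisfy $s_v-7(x-1)/9\geq6y-11/9$. Therefore
\[
 s(u)+G_u\geq\frac{14}3(j_u-P_u)-\frac{22}9 .
\]
This is at least $D_u$ unless $P_u=2$ and $j_u\in\{2,3\}$. In those two cases
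$s(u)=6Y_u+2m_u$, and $m_u+Y_u=\sigma_u\geq\tau_u-1\geq j_u-1$. If $j_u=2$, then
$s(u)\geq2$. If $j_u=3$, then
\[
 s(u)+G_u\geq\frac{11}9m_u+\frac43Y_u+\frac{14}3\geq\frac{64}9>6.\qedhere
\]
\end{proof}

Add four times~\eqref{eq:second} to~\eqref{eq:third} and apply
Lemma~\ref{lem:two}. The result is $10E\leq28h+o(n)$. Adding $28$
times~\eqref{eq:first} gives $66E\leq28n+o(n)$. The ratio is thus at most
$40/33+o(1)$, which completes the proof of Theorem~\ref{thm:large}(ii).

\section{Finite constructions for the lower bounds}\label{sec:construct}

\subsection{Patterns and their lifts}

Each client will have two disjoint configurations. It \emph{holds} the servers of
$S_u$ and \emph{claims} those of $T_u$. No server is claimed twice, so the instance
is matchable, and $r$-optimality is the same as $r$-stability. We describe only
servers of positive load. Each $T_u$ is completed to size $k$ with new idle servers.

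A \emph{pattern} consists of clients grouped into \emph{nodes}, together with
\emph{junctions} that connect them. A server outside the junctions is
\emph{internal}: its holders and its claimant, if any, lie in one node. A junction
has at most four roles, each filled by a client, and is of one of two types.
\begin{itemize}
\item An \emph{ordinary junction} is one server with one claimant and one, two or
three holders.
\item A \emph{cancelling junction} has two servers $v,v'$ and three roles, called
\emph{active}, \emph{passive} and \emph{guard}. The active and passive clients hold
$v$, and the guard claims it. The passive client holds $v'$, and the active client
claims it.
\end{itemize}
The graph of the pattern has the nodes and junctions as vertices, with one edge for
each role. An \emph{$N$-lift} takes $N$ copies of every vertex and replaces every
edge by a perfect matching between the copies of its ends. Lifting preserves the
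loads, the values $\sigma_u,\tau_u$ and the quotient $E/n$.

In a pattern, one client may fill several roles of a junction; loads then count
roles. We remove such coincidences by a preliminary $4$-lift, in which copy $i$ of a
junction takes its $j$th role from copy $i+j\pmod4$ of the relevant node. This lift,
and every lift of it, has a simple graph and defines a valid instance.

Consider such an instance and a set $X$ of clients. A server with $i\leq1$ claimants
and $o$ holders in $X$ contributes $io-\binom o2$ to the last sum
in~\eqref{eq:expand}. Let $J_e(X)$ be the contribution of junction $e$. Then
\begin{equation}\label{eq:nodes}
 f(X)=\sum_{\text{nodes }K}f(X\cap K)-\sum_{\text{junctions }e}J_e(X).
\end{equation}
At an ordinary junction, $J_e(X)\leq1$, and $J_e(X)>0$ requires the claimant and a
holder to be in $X$. At a cancelling junction, the two terms involving both the
active and the passive client cancel. Thus $J_e(X)=0$ if the guard is outside $X$,
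and otherwise $J_e(X)$ is the number of those two clients in $X$. Call $e$
\emph{useful} if $J_e(X)>0$. If clients of $X$ fill $\mu_e$ roles of a useful
junction, then
\begin{equation}\label{eq:useful}
 1\leq J_e(X)\leq\mu_e-1.
\end{equation}

The next lemma is a standard first-moment estimate.

\begin{lemma}[Sparse lifts]\label{lem:lift}
Let $F$ be a finite simple graph and $0<\eta\leq1$. There are $c,\delta>0$ such that,
for all large $N$, some $N$-lift of $F$ has the following properties. Every set of
$s\leq c\log N$ vertices spans at most $s$ edges, and every set of $s\leq\delta N$
vertices spans at most $(1+\eta)s$ edges.
\end{lemma}
\begin{proof}
Let $F$ have $b$ vertices, and choose the matchings uniformly and independently. For
$s<m\leq N/2$, any $m$ given pairs are all edges with probability at most $(2/N)^m$.
Some $s$ vertices therefore span at least $m$ edges with probability at most
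\[
 \Bigl(\frac{ebN}s\Bigr)^s\Bigl(\frac{es^2}{2m}\Bigr)^m\Bigl(\frac2N\Bigr)^m
 \leq(e^2b)^s\Bigl(\frac{es}N\Bigr)^{m-s}.
\]
For $m=s+1$ and $c=1/(2\log(e^2b))$, the sum over $s\leq c\log N$ is $o(1)$. For
$m=\lfloor(1+\eta)s\rfloor+1$ and $s\leq\delta N$, the bound is at most
$(e^2b(e\delta)^\eta)^s\leq3^{-s}$ when $\delta$ is small. The total failure
probability is at most $1/2+o(1)$.
\end{proof}

To obtain exactly $n$ clients from a fixed pattern, take the largest possible $N$ and
add $O(1)$ clients, each with a single configuration of new servers. This preserves
local optimality and changes the ratio by $O(1/n)$.

\subsection{Small moves}

Take two clients, each forming its own node. They hold $k-1$ servers together, and
each holds one server alone. All these servers are ordinary junctions. Distribute the
claims so that each client claims total load $k$. For odd $k$, split the servers of
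each load equally. For even $k$, give one client $k/2$ servers of load two and give
the other client the rest. Then $\sigma_u=k-1$, $\tau_u=k$ and $\Delta_u=1$. The ratio
is $1+(k-1)/(2k)=\alpha_k$.

Take a sparse lift and suppose that $f(X)<0$. By~\eqref{eq:nodes}, at least $|X|+1$
junctions are useful. Choose exactly that many. Together with $X$ they form a set of
$2|X|+1$ vertices spanning at least $2|X|+2$ edges. Lemma~\ref{lem:lift} forces
$2|X|+1>c\log N$. This proves both lower bounds in Theorem~\ref{thm:small}.

\subsection{Moves of linear size}

Call a node $K$ a \emph{block} if $f(X)\geq1$ for every nonempty $X\subseteq K$ in
lifts with a simple graph. This condition involves only the values $\Delta_u$ and the
internal servers of $K$.

\begin{lemma}[Separation criterion]\label{lem:separate}
Suppose that every node of a pattern is either a block of light clients or a single
heavy client. Suppose that all guards are heavy, and that each ordinary junction has a
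heavy claimant or only heavy holders. Then, for some $\delta'>0$, all sufficiently
large sparse lifts with $\eta=1/(10k)$ are $\lfloor\delta'n\rfloor$-optimal.
\end{lemma}
\begin{proof}
Let $10k|X|\leq\delta N$, with $\delta$ from Lemma~\ref{lem:lift}. Suppose that $X$
intersects $b$ blocks of light clients and contains $h$ heavy clients. The first sum
in~\eqref{eq:nodes} is at least $b+2h$.

Every useful junction has a role filled by a heavy client of $X$. Hence there are
$j\leq2kh$ useful junctions. Let $U$ consist of these junctions and of the nodes in
which a client of $X$ fills one of their roles. Then $|U|\leq5j\leq10kh$ and
$|U|-j\leq b+h$. By~\eqref{eq:useful} and Lemma~\ref{lem:lift},
\[
 \sum_eJ_e(X)\leq\sum_{e\text{ useful}}\mu_e-j\leq(1+\eta)|U|-j\leq b+2h.
\]
Thus $f(X)\geq0$. Finally, $n$ is a fixed multiple of $N$.
\end{proof}

Each pattern below has one long block and a number of heavy clients called
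\emph{hubs}. The block has two loose ends: it holds a load-one server, the
\emph{entrance}, and it claims a load-one server, the \emph{exit}. We close these ends
with two further clients $z,z'$, each holding $k$ servers alone. Client $z$ claims the
entrance and one server of $z'$. Client $z'$ claims two servers of $z$. The exit is a
second server of $z'$. Both clients have slack two. Every claimed server that a heavy
client holds or claims is an ordinary junction, unless it belongs to a cancelling
junction. All guards will be hubs, so the junction conditions of
Lemma~\ref{lem:separate} hold.

\paragraph{The block for $k\geq3$.}
For $k=3,4$, let $\theta=1$. For $k\geq5$, let $\theta$ be the least integer with
$\theta\geq(k-1)/3$ and $\theta\not\equiv1\pmod3$. In every case
\[
 (k-1)/3\leq\theta\leq(k-1)/2.
\]
Indeed, $\theta=2$ for $5\leq k\leq7$, $\theta=3$ for $8\leq k\leq10$, and
$\theta\leq(k+4)/3\leq(k-1)/2$ for $k\geq11$. Let $\nu\in\{0,1,2\}$ be the residue of
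$\theta$ modulo three, and let $A$ be a large multiple of $6\theta k(k-1)$.

The block is a rooted tree on $3A/(k-1)$ clients. It consists of a path starting at
the root, with $\nu$ leaves attached to each of $A/(\theta(\nu+1))$ marked path
clients. Put $t_u=\theta$ for the $A/\theta$ clients that are marked or attached as
leaves, and $t_u=0$ for the others. There are enough clients for this because
$3\theta\geq k-1$.

Each client holds one load-one server that its parent claims. For the root, this server
is the entrance. The last path client claims the exit, which we count as one of its
children. If $u$ has $\kappa_u$ children, put $e_u=t_u+1-\kappa_u$. Thus $e_u$ is $0$
for unmarked path clients, $\theta-\nu$ for marked ones, and $\theta+1$ for attached
leaves.

Make $u$ passive in $t_u$ cancelling junctions and active in $k-1-2t_u$ of them. Let it
also claim servers of total load $e_u$ that are held by hubs. Then $u$ holds
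$1+2t_u+(k-1-2t_u)=k$ servers, and
\[
 \sigma_u=k-1-t_u,\qquad \tau_u=\kappa_u+(k-1-2t_u)+e_u=k-t_u.
\]
So $u$ claims at most $k$ servers of positive load, and $\Delta_u=1$. For a subset $X$
of the tree, $f(X)$ is the number of components that it induces. The tree is therefore
a block.

Since $\sum_u\kappa_u$ equals the number of clients in the tree,
\[
 \sum_ut_u=\sum_u(k-1-2t_u)=\sum_ue_u=A.
\]
Pair the active and passive roles arbitrarily into $A$ cancelling junctions. Add $A/k$
hubs, each guarding $k$ of them, so that every hub has $\tau_u=2k$. The pattern has
\[
 n_0=\frac{3A}{k-1}+\frac Ak+2=\frac{(4k-1)A}{k(k-1)}+2
\]
clients. It remains to specify the servers held by the hubs.

For $k\geq5$, every $e_u$ is divisible by three. Split these demands into $A/3$
triples. Meet $A/(3k)$ of the triples by three servers of load one, and each other
triple by one server of load three. Each hub can then hold one server of load one and
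$k-1$ servers of load three. It has $\sigma_u=2k-2$ and is heavy. We get
$E=A+(A-A/k)$, and $1+E/(n_0k)\to\omega_k$ as $A\to\infty$.

For $k=3,4$, every $e_u$ is zero or two. Meet the demands by $A/2$ servers of load two.
Each hub has $\sigma_u=k$ and is heavy. Now $E=3A/2$, and the ratio tends to
$1+3(k-1)/(2(4k-1))=\omega_k^-$.

\paragraph{The block for $k=2$.}
The block is a chain of $2A$ periods, each with the following fourteen clients.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Clients & Servers held & Servers claimed\\
\midrule
$\mathsf g_1,\ldots,\mathsf g_4$ & two of load one & one of load one\\
$\mathsf a_1,\ldots,\mathsf a_4$ (active) & $v$ and one of load one & $v'$ and one more of load one\\
$\mathsf p_1,\ldots,\mathsf p_4$ (passive) & $v$ and $v'$ & total load two\\
$\mathsf d_1,\mathsf d_2$ & a common server and one of load one & one held by two hubs\\
\bottomrule
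\end{tabular}
\end{center}
Here $v,v'$ are the servers of a cancelling junction shared by $\mathsf a_i$ and
$\mathsf p_i$. Every row has $\Delta_u=1$. Write $u\to u'$ if $u$ claims an internal
load-one server of $u'$. Within a period, $\mathsf p_1$ claims the common server of
$\mathsf d_1,\mathsf d_2$, and
\begin{gather*}
 \mathsf p_2\to\mathsf d_1,\qquad
 \mathsf p_2\to\mathsf g_1\to\mathsf d_2,\qquad
 \mathsf p_3\to\mathsf g_1,\\
 \mathsf p_3\to\mathsf a_1\to\mathsf a_2\to\mathsf a_3\to\mathsf a_4\to\mathsf g_2,\qquad
 \mathsf g_4\to\mathsf g_3\to\mathsf g_2,\qquad
 \mathsf p_4\to\mathsf g_3 .
\end{gather*}
Client $\mathsf p_4$ also claims a server of $\mathsf g_4$ in the next period. The two
ends of the chain provide the entrance and the exit. The other server of each
$\mathsf g_4$ is claimed by a hub, and each $\mathsf g_2$ claims a server held by a
single hub.

Inside the block, the pairs with $J=1$ form a graph with one cycle per period, namely
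$\mathsf p_1\mathsf d_1\mathsf p_2\mathsf g_1\mathsf d_2$, and no other cycles. The
only other nonzero weights are $J(\mathsf d_1,\mathsf d_2)=-1$. A set $X$ containing
one of these cycles also contains its negative pair. Hence $f(X)$ is at least the
number of components that $X$ induces in this graph, and the chain is a block.

Add $5A$ hubs. Of these, $3A$ hold two servers of load two and guard two junctions.
The other $2A$ hold servers of loads two and one, guard one junction, and claim a
server of some $\mathsf g_4$. All hubs have slack two. They fill exactly the open
roles: $8A$ guards, $2A$ claimants, and the holders of $4A$ servers of load two and
$2A$ servers of load one. The pattern has $33A+2$ clients and $E=8A+2A+4A=14A$. Its
ratio tends to $1+14/66=40/33$.

For each $k$, fix $A$ so that the ratio exceeds $\omega_k^--\eps/2$, and apply
Lemma~\ref{lem:separate}. This proves Theorem~\ref{thm:large}(i).

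\section{Dependence on the radius}

\begin{corollary}
Let $r=r(n)$ and $n\to\infty$. If $k\geq2$, $r\to\infty$ and $r=o(\log n)$, then
$\Gamma_k(r,n)\to\alpha_k$. If $k=2$ or $k\geq5$, and $n^\gamma\leq r=o(n)$ for a
fixed $\gamma>2/3$, then $\Gamma_k(r,n)\to\omega_k$.
\end{corollary}
\begin{proof}
The function $\Gamma_k(r,n)$ is nonincreasing in $r$. Apply the upper and lower bounds
of Theorems~\ref{thm:small} and~\ref{thm:large}.
\end{proof}

\begin{center}
\begin{tabular}{@{}rcc@{}}
\toprule
$k$ & $r\to\infty$, $r=o(\log n)$ & $n^\gamma\leq r=o(n)$\\
\midrule
1 & $1$ & $1$\\
2 & $5/4$ & $40/33$\\
3 & $4/3$ & between $14/11$ and $43/33$\\
4 & $11/8$ & between $13/10$ and $27/20$\\
5 & $7/5$ & $131/95$\\
10 & $29/20$ & $187/130$\\
\bottomrule
\end{tabular}
\end{center}
The first row follows from~\cite{gw}. For large $k$ we have
$\omega_k=3/2-5/(8k)+O(k^{-2})$. Passing from bounded moves to arbitrary sublinear
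moves therefore gains only about $1/(8k)$.

The cost is an integer of size at most $kn^2$, so local search with fixed $r$ ends in
polynomial time. For fixed $k$ and $\eps>0$, Theorem~\ref{thm:small} thus also gives a
deterministic $(\alpha_k+\eps)$-approximation on matchable instances.

\section{Concluding remarks}

On matchable instances, moves of growing sublinear size drive the worst-case locality
gap to one precisely when each client needs a single server. With two servers per
client, a constant loss remains even with two choices per client and loads of at most
two.

Three questions remain open. Our bounds for large moves do not meet when $k=3$ or
$k=4$. The decrease from $\alpha_k$ occurs somewhere between move sizes of order
$\log n$ and $n^{2/3+o(1)}$, and we do not locate it more precisely. Finally, for
$k\geq2$ we determine the limit of $\Gamma_k(r)$ but not its value at each fixed $r$,
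as~\cite{gw} does for $k=1$.

\end{document}
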